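# Spatial Experimental Designs Within a Sharp Logarithmic Factor of Optimal: A Semidefinite Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to randomize a repeated spatial experiment when treatments spill over and errors are correlated. Zhu et al. (2025) decomposed the mean squared error (MSE) of one estimator under cluster randomization and derived a graph cut heuristic from it. We bound the smallest MSE over all designs and estimators. For every neighborhood structure and covariance matrix, its design-dependent part lies between the value of a semidefinite program and $(4+o(1))\ln\beta$ times that value. Here $\beta$ is the order of the treatment interactions, which is at most the largest neighborhood size. The upper bound is achieved by an exactly unbiased procedure that runs in polynomial time. The constant $4$ cannot be lowered for this program, nor for any polynomial-time method unless NP = RP. For $\beta\le2$ the sharp factor is $\pi/2$.

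## 1 Introduction

**Background.** Spillovers encourage an experimenter to treat nearby regions alike, while positively correlated errors encourage the opposite. Theorem 1 of Zhu et al. (2025) quantifies this conflict for a doubly robust (DR) estimator under cluster randomization. It splits the MSE into a design-agnostic term DA, a correlation term SC, and two boundary terms $I_1$ and $I_2$.

That theorem does not say how small the MSE could be outside this class of procedures. The surrogate built from it omits $I_2$, and its authors leave a tractable treatment of that term open. Their approximation of $I_1$ is controlled for two clusters and positive, decaying covariances, within a factor equal to the maximum degree times a ratio of covariances. The following examples show what a stronger result should cover.

**Example 1: Ridesharing.** Weather affects a whole city. Independently randomized clusters average this shock out slowly, whereas dependent assignments can cancel it.

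**Example 2: Social networks.** A user may have thousands of neighbors but respond only to low-order interactions among their treatments. A guarantee that deteriorates with the degree is then of little use.

**Contributions.** We optimize the assignment distribution and the estimator's weights together.

**Methodologically**, we propose a semidefinite surrogate and a rounding scheme with three properties.

- **Generality.** They allow arbitrary neighborhoods, spillovers of any strength, and covariances of either sign.
- **Near-optimality.** No term of the MSE is dropped. The design-dependent part is within $4\ln\beta+O(\ln\ln\beta)$ of optimal, whatever the number of regions and the covariance matrix (Theorem 1).
- **Tractability.** The design is computed and sampled in polynomial time.

**Theoretically**, we show that our benchmark also applies to adaptive designs and biased or nonlinear estimators (Proposition 2). We then prove that the factor is sharp, including its leading constant (Theorem 2).

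**On lattices**, the gain over every cluster-randomized design can be unbounded (Proposition 3). For short-range covariances, the factor can be reduced to $1+\varepsilon$ (Proposition 4).

### 1.1 Related works

**Cluster-randomized designs.** Clustering under interference is studied by Ugander et al. (2013) and Viviano et al. (2023), among others. Yang et al. (2024) derived the variance formula behind the decomposition of Zhu et al. (2025). These last two papers are the closest to ours in their model.

**Optimality over all designs.** Kandiros et al. (2024), Kandiros et al. (2026) and Karwa and Airoldi (2026) bound worst-case risks over classes of fixed potential outcomes. Our guarantee instead holds separately for each error covariance matrix.

**Gaussian rounding.** Chen et al. (2023), Thiyageswaran et al. (2026) and Borusyak et al. (2026) build designs from the rounding of Goemans and Williamson (1995). The closest guarantee we know is that of Borusyak et al. They obtain a factor $\pi/2$ for a worst-case approximate variance in a constant-effect linear exposure model. This constant also appears in Nesterov (1998), and our upper bound for $\beta\le2$ rests on the same Gaussian identity. Our main work concerns unknown nonlinear spillovers and the matching lower bounds.

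**Borrowed techniques.** Varying the treated fraction, as our random threshold does, is the idea of rollout designs (Cortez et al., 2022). Gaussian thresholds also give logarithmic losses for vertex expansion (Louis et al., 2013). Lemma 1 turns the polynomial method for fractional block sensitivity (Nisan and Szegedy, 1994; Kulkarni and Tal, 2016; Anshu et al., 2021) into a sampler, using a randomly truncated Neumann series. Lemma 2(i) is the multiresponse Elfving theorem (Dette and Holland-Letz, 2009; Sagnol, 2011). Our hardness proof starts from the reduction of Guruswami et al. (2016) and Briët et al. (2017), and extends the latter's $\pi/2$ gadget. Proposition 4 uses the shifting technique of Baker (1994).

## 2 Preliminaries

**Spatial A/B testing.** There are $R$ regions and $N$ independent repetitions. Each repetition has covariates $O$, treatments $A\in\{0,1\}^R$ and outcomes
$$Y_i=g_i(A,O)+e_i .$$
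The error $e$ is independent of $(A,O)$, with mean zero and positive definite covariance $\Sigma$. The target is $\mathrm{ATE}=\mathbb E[\mathrm{CATE}(O)]$, where
$$\mathrm{CATE}(o)=\sum_i[g_i(\mathbf 1,o)-g_i(\mathbf 0,o)].$$
We write $\mathrm{DA}=\operatorname{Var}\{\mathrm{CATE}(O)\}/N$ and assume finite second moments throughout.

Region $i$ has a neighborhood $\mathcal N_i\ni i$, and the neighbor relation need not be symmetric. For an integer $\beta\ge1$, let $\mathcal F_i$ be the space of polynomials of degree at most $\beta$ in $(a_j)_{j\in\mathcal N_i}$.

**Assumption 1 (Neighborhood interference of order $\beta$).** *For all $i$ and $o$, $g_i(\cdot,o)\in\mathcal F_i$.*

With $\beta=\max_i|\mathcal N_i|$, this is the unrestricted neighborhood interference assumption of Zhu et al. Smaller $\beta$ gives the low-order model of Cortez-Rodriguez et al. (2023).

**Estimation.** A *strategy* is a joint law of the assignment $A$ and a weight vector $w\in\mathbb R^R$, drawn independently of $(O,e)$. It is *valid* if
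$$\mathbb E[w_if(A)]=f(\mathbf 1)-f(\mathbf 0)\qquad\text{for all } i \text{ and } f\in\mathcal F_i. \tag{1}$$
Its *cost* is $V=\mathbb E[w^\top\Sigma w]$. Let $V^*_\beta$ be the least cost of a valid strategy.

Take a fixed working model with $\hat g_i(\cdot,o)\in\mathcal F_i$, fitted for instance on pilot data. The estimator is
$$\widehat{\mathrm{ATE}}=\frac1N\sum_{t=1}^N\sum_{i=1}^R\Big[\hat g_i(\mathbf 1,O_t)-\hat g_i(\mathbf 0,O_t)+w_{i,t}\{Y_{i,t}-\hat g_i(A_t,O_t)\}\Big]. \tag{2}$$

Put $X_j=2A_j-1$. For any sign vector $x$, write $x_T=\prod_{j\in T}x_j$. Then (1) is equivalent to
$$\mathbb E[w_iX_T]=1-(-1)^{|T|}\qquad\text{for all } i \text{ and } T\subseteq\mathcal N_i,\ |T|\le\beta. \tag{3}$$

**Design.** Zhu et al. flip an independent fair coin for each cluster. Their weight $w_i$ is the signed inverse probability of $\mathcal N_i$ being wholly treated or wholly untreated, and is zero if neither occurs. This strategy is valid. If $m_{ii'}$ clusters meet both $\mathcal N_i$ and $\mathcal N_{i'}$, their Theorem 1 and its proof give its cost as
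$$V=\sum_{i,i'}2^{m_{ii'}+1}\,\mathbb I(m_{ii'}>0)\,\Sigma_{ii'}=N(\mathrm{SC}+I_1+I_2). \tag{4}$$

## 3 Shifted Gaussian Rounding

Section 3.1 identifies the optimal MSE. Section 3.2 introduces the surrogate and states the main theorems, and Section 3.3 gives the algorithm. Proofs are in Appendix A.

### 3.1 General designs: the optimal MSE

**Proposition 1.** *Under Assumption 1 and any valid strategy, the estimator (2) is unbiased, and*
$$\mathrm{MSE}=\underbrace{\mathrm{DA}}_{\text{covariates}}+\underbrace{V/N}_{\text{interference and correlation}}+\underbrace{N^{-1}\,\mathbb E\operatorname{Var}\{w^\top(g-\hat g)(A,O)\mid O\}}_{\text{working model}} .$$

The last term vanishes when $\hat g=g$, which is the case analyzed by Zhu et al. For fixed $R$, it is $o(1/N)$ whenever $\hat g$ is mean-square consistent at each assignment.

The next result shows that procedures outside the class (2) cannot do better.

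**Proposition 2.** *Suppose $e$ is Gaussian and CATE is bounded. There is a one-parameter family of models that satisfies Assumption 1 and equals the given model at $\theta=0$, such that every design and estimator obey*
$$\sup_{|\theta|\le N^{-1/3}}\mathrm{MSE}_\theta\ \ge\ (1-o(1))\big(\mathrm{DA}+V^*_\beta/N\big)\qquad(N\to\infty).$$
*The design may choose $A_t$ using $O_t$ and all earlier data. The $o(1)$ term is uniform over designs and estimators.*

### 3.2 A semidefinite surrogate for the MSE

Computing $V_\beta^*$ involves a distribution on $2^R$ assignments. We replace it by
$$S=\min\Big\{\sum_{i,i'}\Sigma_{ii'}\langle u_i,u_{i'}\rangle:\ \|z_j\|\le1\ \text{for all } j,\quad \langle u_i,z_j\rangle=2\ \text{whenever } j\in\mathcal N_i\Big\}. \tag{5}$$
This is a strictly feasible semidefinite program in the Gram matrix of $2R$ vectors, and it can be solved to any fixed relative accuracy in polynomial time. Correlation enters only its objective, and interference only its constraints.

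Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Set $\overline\kappa_1=\overline\kappa_2=\pi/2$. For $\beta\ge3$, set
$$M=13+\lceil\ln\beta\rceil,\qquad L=\Phi^{-1}\Big(1-\frac1{9M\beta^2}\Big),\qquad \overline\kappa_\beta=\Big(\frac{ML}{M-1}\Big)^2. \tag{6}$$
Since $L^2\le2\ln(9M\beta^2)$, we have $\overline\kappa_\beta\le4\ln\beta+O(\ln\ln\beta)$. On a hexagonal grid, $\beta\le7$ and $\overline\kappa_7<16$.

**Theorem 1.** *For all neighborhoods, all $\Sigma$ and all $\beta$,*
$$S\le V_\beta^*\le\overline\kappa_\beta\,S .$$
*More precisely, Algorithm 1 turns any feasible point of (5) with objective $S'$ into a valid strategy of cost at most $\overline\kappa_\beta S'$. One draw takes expected time polynomial in $R$ and $\beta$, counting real operations and Gaussian samples at unit cost.*

With $\hat g=g$, an optimal point of (5) therefore yields
$$\mathrm{MSE}\ \le\ \mathrm{DA}+\overline\kappa_\beta\frac{V_\beta^*}N\ \le\ \mathrm{DA}+\overline\kappa_\beta\min_{\text{clusterings}}(\mathrm{SC}+I_1+I_2).$$
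We note three further consequences.

1. **Nonlinear spillovers cost little.** The value $S$ does not depend on $\beta$. Hence $V_1^*\le V_\beta^*\le\overline\kappa_\beta V_1^*$.
2. **The exponential factor in (4) is avoidable.** Given a clustering, assign orthonormal vectors to the clusters. Let $z_j$ be the vector of the cluster containing $j$, and let $u_i$ be twice the sum of the vectors of the clusters meeting $\mathcal N_i$. The resulting cost is at most $4\overline\kappa_\beta\sum_{i,i'}m_{ii'}\Sigma_{ii'}$.
3. **The covariance may be estimated.** Validity does not involve $\Sigma$. Solving (5) with $c^{-1}\Sigma\preceq\widehat\Sigma\preceq c\Sigma$ multiplies the guarantee by at most $c^2$.

To state the converse, let $\mathcal I(p)=\phi(\Phi^{-1}(p))$ and define
$$\underline\kappa_\beta=\tfrac14\sup\big\{(q(1)-q(0))^2:\ q\text{ a polynomial of degree}\le\beta,\ \ |q'|\,\mathcal I\le1\text{ on }[0,1]\big\}.$$

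**Theorem 2.** *(i) We have $\underline\kappa_1=\underline\kappa_2=\pi/2$ and $\underline\kappa_\beta\ge4\ln\beta-O(\ln\ln\beta)$.*

*Now fix $\beta$ and $1\le\kappa<\underline\kappa_\beta$.*

*(ii) There is an instance with $V_\beta^*>\kappa S$.*

*(iii) Approximating $V^*_\beta$ within a factor $\kappa$ is NP-hard. Unless NP = RP, no polynomial-time algorithm samples from a valid strategy of cost at most $\kappa V_\beta^*$ on every instance.*

*Parts (ii) and (iii) hold for symmetric neighborhoods whose size is bounded in terms of $\beta$ and $\kappa$. They also hold for directed neighborhoods of size at most $\beta+1$, with or without the restriction on interaction order.*

### 3.3 The algorithm

We project the vectors in (5) onto a Gaussian direction, obtaining $U_i$ and $Z_j$. The constraints imply that moving this direction along $u_i$ shifts all $Z_j$ with $j\in\mathcal N_i$ by the same amount. The weight $U_i$ therefore estimates the derivative of region $i$'s mean outcome with respect to a common treatment threshold.

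Integrating over thresholds in $[-L,L]$ almost recovers the ATE. A bias remains because a few regions have the wrong treatment at each endpoint. Making all such errors unlikely would require $L^2$ to grow with the neighborhood size. The following lemma instead removes the bias exactly, at a price that depends only on $\beta$.

**Lemma 1 (Undoing rare sign flips).** *Let $M\ge2$ be an integer. Let $\zeta\in\{\pm1\}^R$ be random, with arbitrary dependence, and suppose $\mathbb P(\zeta_j=-1)\le1/(9M\beta^2)$ for all $j$. There is a random pair $(\Lambda,\sigma)\in\mathbb R\times\{\pm1\}^R$ such that*
$$\mathbb E\Lambda^2\le\Big(\frac M{M-1}\Big)^2,\qquad \mathbb E[\Lambda\sigma_T]\;\mathbb E[\zeta_T]=1\quad\text{for all }|T|\le\beta .$$
*It can be sampled from independent copies of $\zeta$ in expected time polynomial in $R$, $\beta$ and $M$.*

**Algorithm 1 (Shifted Gaussian rounding).**

*Input:* a feasible point of (5). Extend the $z_j$ to unit vectors, using new coordinates in which all $u_i$ vanish. In each repetition:

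1. Draw a standard Gaussian vector $\xi$. Set $U_i=\langle u_i,\xi\rangle$ and $Z_j=\langle z_j,\xi\rangle$.
2. If $\beta\le2$, set $X_j=\operatorname{sgn}(Z_j)$ and $w_i=\sqrt{\pi/2}\,U_i$, and go to step 5.
3. Independently, draw $\mu$ uniformly from $[-L,L]$. Draw $(\Lambda,\sigma)$ from Lemma 1, using fresh copies of $\zeta=(\operatorname{sgn}(Z_j+L))_j$.
4. Set $X_j=\sigma_j\operatorname{sgn}(Z_j+\mu)$ and $w_i=L\Lambda U_i$.
5. Assign $A_j=(1+X_j)/2$ and record the outcomes.

*Output:* the estimator (2).

## 4 Lattice Environments

We examine two covariance regimes analytically.

**Long-range correlation.** The first is the constant-correlation structure used in the simulations of Zhu et al.

**Proposition 3.** *Take an $n\times n$ grid with $8\mid n$. Let $\mathcal N_i$ contain the regions within $\ell_\infty$ distance $r\le n/8$ of $i$, and put $d=(2r+1)^2$. Let $\Sigma=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top$ with $0<\rho<1$. Then the cost (4) of every clustering is at least $\rho dR$, while Algorithm 1 with $\beta=d$ achieves cost at most $8\overline\kappa_d(1-\rho)R$.*

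The gain is at least of order $d/\ln d$ for fixed $\rho$. For fixed $d$, it is unbounded as $\rho\to1$.

**Short-range correlation.** The second regime includes exponential covariances on square and hexagonal grids.

**Proposition 4.** *Fix $r$, $\lambda_0>0$, $\varepsilon>0$ and a summable function $\gamma:\mathbb Z^2\to[0,\infty)$. Suppose the regions are points of $\mathbb Z^2$ and each $\mathcal N_i$ lies within $\ell_\infty$ distance $r$ of $i$. Suppose also that $\Sigma\succeq\lambda_0\mathbf I$ and $|\Sigma_{ii'}|\le\gamma(i-i')$. A valid strategy of cost at most $(1+\varepsilon)V_\beta^*$ can then be found by solving $O(R)$ convex programs of bounded size.*

## A Proofs

### A.1 Proof of Proposition 1

Let $\widehat{\mathrm{CATE}}$ be the CATE computed from $\hat g$. One repetition contributes
$$\widehat{\mathrm{CATE}}(O)+w^\top(g-\hat g)(A,O)+w^\top e .$$
By (1), the middle term has conditional mean $\mathrm{CATE}(O)-\widehat{\mathrm{CATE}}(O)$ given $O$. The contribution is thus the sum of $\mathrm{CATE}(O)$, a term centered given $O$, and $w^\top e$. The last is centered given $(O,A,w)$ and has variance $V$. The three terms are uncorrelated, and the repetitions are independent. ∎

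### A.2 Proof of Proposition 2

For $f\in\mathcal F=\prod_i\mathcal F_i$, let $\tau(f)=\sum_i[f_i(\mathbf 1)-f_i(\mathbf 0)]$. Write $\|y\|_\Sigma^2=y^\top\Sigma y$.

**Lemma 2.** *(i) With $y_a\in\mathbb R^R$ indexed by $a\in\{0,1\}^R$,*
$$\sqrt{V^*_\beta}=\min\Big\{\sum_a\|y_a\|_\Sigma:\ \sum_ay_a^\top f(a)=\tau(f)\ \ \forall f\in\mathcal F\Big\}=\max_{0\ne f\in\mathcal F}\frac{\tau(f)}{\max_a\|f(a)\|_{\Sigma^{-1}}}.$$

*(ii) Take two strategies, not necessarily valid, with costs $V_1$ and $V_2$. For each $\alpha\in(0,1)$ there is a strategy of cost $V_1/(1-\alpha)+V_2/\alpha$ whose expectations $\mathbb E[w_if(A)]$ are the sums of theirs. The infimum of this cost is $(\sqrt{V_1}+\sqrt{V_2})^2$.*

*Proof.* (i) Call the maximum $\nu$. A valid strategy has $\tau(f)=\mathbb E[w^\top f(A)]$, so Cauchy–Schwarz gives $\nu\le\sqrt V$.

Extending $\tau$ by Hahn–Banach to all maps $\{0,1\}^R\to\mathbb R^R$ gives a feasible $y$ of value $\nu$. Finally, any feasible $y$ of value $\nu'$ defines a valid strategy of cost $\nu'^2$: take $\mathbb P(A=a)=\|y_a\|_\Sigma/\nu'$, and $w=y_a/\mathbb P(A=a)$ when $A=a$.

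(ii) Run the two strategies with probabilities $1-\alpha$ and $\alpha$. Divide the weights by the probability of the one chosen. ∎

We now prove the proposition. Scale a maximizer in Lemma 2(i) so that $\tau(f)=\max_a\|f(a)\|^2_{\Sigma^{-1}}=V_\beta^*$. Put $\psi=\mathrm{CATE}-\mathrm{ATE}$ and $v=\mathbb E\psi(O)^2$.

For small $|\theta|$, replace $g$ by $g+\theta f$, and multiply the law of $O$ by $1+\theta\psi$. The ATE becomes $\mathrm{ATE}+\theta(v+V_\beta^*)$. The assignment rule does not involve $\theta$, so the score is
$$\sum_{t=1}^N\Big[\frac{\psi(O_t)}{1+\theta\psi(O_t)}+f(A_t)^\top\Sigma^{-1}e_t\Big].$$
Its $2N$ terms are martingale differences. For $|\theta|\le\delta=N^{-1/3}$ and large $N$, the Fisher information is therefore at most $N(v+V_\beta^*)/(1-\delta\|\psi\|_\infty)$.

For a target that is linear in $\theta$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared slope divided by the sum of the mean Fisher information and the prior's information. The prior $\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$ has information $\pi^2/\delta^2$. Hence
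$$\sup_{|\theta|\le\delta}\mathrm{MSE}_\theta\ge\frac{(v+V_\beta^*)^2}{N(v+V_\beta^*)/(1-\delta\|\psi\|_\infty)+\pi^2N^{2/3}}=(1-o(1))\frac{v+V^*_\beta}N.\qquad∎$$

### A.3 Proof of Lemma 1

We first construct a pair $(\lambda,\omega)\in\mathbb R\times\{\pm1\}^R$ with
$$\mathbb E\lambda^2\le1,\qquad \mathbb E[\lambda\omega_T]=M(1-\mathbb E\zeta_T)\quad\text{for }|T|\le\beta. \tag{7}$$
Set
$$s=\big\lceil15\sqrt{\ln(8M^2R)}\big\rceil,\qquad D=\beta s,\qquad k=3MD^2 .$$
Draw independent copies $\zeta^1,\dots,\zeta^k$, and let $B_j=\{r:\zeta^r_j=-1\}$. Each $|B_j|$ is binomial with mean at most $s^2/3$. Chernoff's bound gives $\mathbb P(|B_j|>0.4s^2)\le e^{-s^2/225}$. The event $\mathcal G=\{\max_j|B_j|\le0.4s^2\}$ thus fails with probability at most $1/(8M^2)$.

Both on and off $\mathcal G$, we will arrange that
$$\mathbb E[\lambda\omega_T\mid\zeta^1,\dots,\zeta^k]=\frac Mk\sum_{r=1}^k(1-\zeta_T^r). \tag{8}$$

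**Step 1: off $\mathcal G$.** With equal probabilities, take $(\lambda,\omega)=(2M,\mathbf 1)$ or $(-2M,\zeta^r)$, where $r$ is uniform. This satisfies (8).

**Step 2: on $\mathcal G$.** Let $\mathsf T_s$ be the Chebyshev polynomial of degree $s$, and put
$$h(t)=\mathsf T_s\big(1-2t\sin^2(\pi/2s)\big).$$
Then $h(0)=1$ and $h(1)=-1$. Since $0.4\pi^2/4<1$, we also have $|h|\le1$ on $[0,0.4s^2]$.

Given $p\in[0,1]$, draw independent Bernoulli($p$) variables $y_1,\dots,y_k$. Then draw conditionally independent signs $\omega_j$ with means $h(\sum_{r\in B_j}y_r)$.

The conditional mean of $\omega_T$ is a polynomial in $y$ of degree at most $D$. It equals $1$ at $y=0$ and $\zeta^r_T$ at the $r$th unit vector. Its average $Q_T(p)$ over $y$ is therefore a polynomial in $p$ of degree at most $D$, with
$$Q_T'(0)=-\sum_r(1-\zeta^r_T).$$

Let $p_l=\sin^2(\pi l/2D)$ for $0\le l\le D$. Lagrange interpolation gives $Q'(0)=\sum_lc_lQ(p_l)$ whenever $\deg Q\le D$, where
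$$c_0=-\sum_{l\ge1}\frac1{p_l},\qquad c_l=\frac1{p_l}\prod_{l'\ne0,l}\frac{p_{l'}}{p_{l'}-p_l}\quad(l\ge1).$$
The sign of $c_l$ is $(-1)^{l-1}$. The polynomial $Q(p)=\mathsf T_D(1-2p)$ has $Q(p_l)=(-1)^l$ and $Q'(0)=-2D^2$. It follows that $\sum_l|c_l|=2D^2$.

Choose $l$ with probability $|c_l|/(2D^2)$. Sample $\omega$ as above with $p=p_l$, and set $\lambda=(-1)^l\,2MD^2/k=(-1)^l\,2/3$. The left side of (8) is then $-(M/k)Q_T'(0)$, as required.

Combining the two cases gives $\mathbb E\lambda^2\le4/9+4M^2/(8M^2)<1$. This proves (7).

**Step 3: inversion.** By (7), $|1-\mathbb E\zeta_T|\le1/M$. Draw $J$ with $\mathbb P(J=n)=(1-1/M)M^{-n}$ for $n\ge0$, and draw $J$ independent copies of $(\lambda,\omega)$. Let $\sigma$ be the coordinatewise product of the sign vectors. Let $\Lambda$ be $M/(M-1)$ times the product of the scalars. Empty products equal one. Then $\mathbb E\Lambda^2\le(M/(M-1))^2$, and
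$$\mathbb E[\Lambda\sigma_T]=\sum_{n\ge0}(1-\mathbb E\zeta_T)^n=\frac1{\mathbb E\zeta_T}.$$
The running time follows from $\mathbb EJ\le1$ and $k=O(M\beta^2\ln(MR))$. ∎

### A.4 Proof of Theorem 1

**Lower bound.** Given a valid strategy, regard $u_i=w_i$ and $z_j=X_j$ as vectors in $L^2$. By (3) with $|T|=1$, they are feasible for (5). Their objective equals the cost of the strategy.

**Upper bound for $\beta\le2$.** Replacing $\xi$ by $-\xi$ shows that $\mathbb E[w_iX_T]=0$ when $|T|$ is even. For $j\in\mathcal N_i$,
$$\mathbb E[U_i\operatorname{sgn}Z_j]=\langle u_i,z_j\rangle\,\mathbb E|Z_j|=2\sqrt{2/\pi}.$$
So (3) holds, and the cost is $(\pi/2)S'$.

**Upper bound for $\beta\ge3$.** Fix $T\subseteq\mathcal N_i$ with $|T|\le\beta$, and let $H(t)=\mathbb E\prod_{j\in T}\operatorname{sgn}(Z_j+t)$. Translating $\xi$ by $hu_i/2$ adds $h$ to every $Z_j$ with $j\in T$. The Gaussian change of measure gives
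$$H(t+h)=\mathbb E\Big[e^{hU_i/2-h^2\|u_i\|^2/8}\prod_{j\in T}\operatorname{sgn}(Z_j+t)\Big].$$
Thus $H$ is smooth, and $2H'(t)=\mathbb E[U_i\prod_{j\in T}\operatorname{sgn}(Z_j+t)]$.

We have $H(L)=\mathbb E\zeta_T$, and symmetry gives $H(-L)=(-1)^{|T|}H(L)$. Averaging over $\mu$,
$$\mathbb E\Big[LU_i\prod_{j\in T}\operatorname{sgn}(Z_j+\mu)\Big]=H(L)-H(-L)=\big(1-(-1)^{|T|}\big)\,\mathbb E\zeta_T .$$
By (6), $\mathbb P(\zeta_j=-1)=1/(9M\beta^2)$, so Lemma 1 applies. Since $(\Lambda,\sigma)$ is independent of $(\xi,\mu)$, multiplying the last display by $\mathbb E[\Lambda\sigma_T]$ yields (3). The cost is
$$L^2\,\mathbb E\Lambda^2\;\mathbb E[U^\top\Sigma U]\le\overline\kappa_\beta S'.\qquad∎$$

### A.5 Proof of Theorem 2(i)

The function $\mathcal I$ is concave and symmetric about $1/2$. It vanishes at $0$ and has maximum $1/\sqrt{2\pi}$. If $\deg q\le2$, then $|q(1)-q(0)|=|q'(1/2)|\le\sqrt{2\pi}$, with equality for $q(p)=\sqrt{2\pi}\,p$. This gives the value $\pi/2$.

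For large $\beta$, put $p_0=(\ln\beta/\beta)^2$ and $p(t)=\sin^2(t/2)$. Define
$$\varrho(t)=\max\big\{\sqrt{p_0},\ \min(|\sin(t/2)|,|\cos(t/2)|)\big\},\qquad\Psi(t)=1/\mathcal I(\varrho(t)^2).$$
Then $\Psi(t)\,\mathcal I(p(t))\le1$, with equality when $p(t)\in[p_0,1-p_0]$.

On $(0,1/2]$, $\mathcal I(p)$ increases and $\mathcal I(p)/p$ decreases. Also $\varrho$ is 1-Lipschitz and at least $\sqrt{p_0}$. Hence $\Psi(t+u)/\Psi(t)$ and its reciprocal are both at most $(1+|u|/\sqrt{p_0})^2$.

Let $n=\lfloor(\beta+1)/2\rfloor$. The Jackson kernel is the probability density on $[-\pi,\pi]$ proportional to $(\sin(nu/2)/\sin(u/2))^4$. It is an even trigonometric polynomial of degree $2n-2\le\beta-1$, and its second moment is $O(n^{-2})$.

By the ratio bound, the convolution of $\Psi$ with this kernel is $(1+O(1/\ln\beta))\Psi(t)$, uniformly in $t$. The convolution is an even trigonometric polynomial, so it equals $h(p(t))$ for a polynomial $h$ of degree at most $\beta-1$.

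Take $q'=h/(1+C/\ln\beta)$ with $C$ large enough. Then $0\le q'\mathcal I\le1$, and
$$q(1)-q(0)\ge\Big(1-O\big(\tfrac1{\ln\beta}\big)\Big)\int_{p_0}^{1-p_0}\frac{dp}{\mathcal I(p)}=\Big(1-O\big(\tfrac1{\ln\beta}\big)\Big)\,2\Phi^{-1}(1-p_0).$$
Finally, $\Phi^{-1}(1-p_0)^2=4\ln\beta-O(\ln\ln\beta)$. ∎

### A.6 Proof of Theorem 2(ii) and (iii)

Let $\mathcal V$ be a finite set and $\mathcal H$ a subspace of $(\mathbb R^n)^{\mathcal V}$. Write $\|b\|^2=\mathbb E_v\|b_v\|_2^2$, where subscripted expectations denote uniform averages.

- Call $\mathcal H$ *peaked* if it contains some $b$ for which every $b_v$ is a standard basis vector.
- Call $\mathcal H$ *$\delta$-flat* if $\mathbb E_v\|b_v\|_\infty\le\delta\|b\|$ for all $b\in\mathcal H$.

We use two published results.

**Fact 1** (Briët et al., 2017). *For every $\delta\in(0,1)$ there is an $n$ for which it is NP-hard to distinguish peaked from $\delta$-flat subspaces, given by integer linear equations.*

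This is their Theorem 2.1, their Lemma 3.3 and the proof of their Lemma 3.2, over the reals, applied to the identity map $\ell_2^n\to\ell_\infty^n$. Their hypotheses hold for every positive soundness parameter because $\|\cdot\|_\infty\le\|\cdot\|_4\le\|\cdot\|_2$.

**Fact 2** (Goldstein, 2010). *Let $x$ be a uniform sign vector and $b\ne0$. There is a coupling of $x$ with a standard normal $Z$ such that*
$$\mathbb E\big|\langle b,x\rangle-\|b\|_2Z\big|\le\sum_k|b_k|^3/\|b\|_2^2\le\|b\|_\infty .$$

Choose a rational polynomial $q$ of degree at most $\beta$ with $|q'|\mathcal I\le1$, and a rational $\varepsilon\in(0,1)$, such that
$$\Delta:=q(1)-q(0)>(2+\varepsilon)(1+\varepsilon)\sqrt\kappa. \tag{9}$$
Below, $C$ denotes constants that depend only on $q$ and $\beta$. We will choose a large integer $K$, then a large integer $m$, and then a small $\delta$.

**Step 1: the instance.** Let $k$ range over $[n]\times[m]$, and let $\Omega=\{\pm1\}^{[n]\times[m]}$. There are two kinds of regions.

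- A *source* is a pair $(v,x)\in\mathcal V\times\Omega$.
- A *target* is a tuple $i=(v,x^1,\dots,x^\beta)\in\mathcal V\times\Omega^\beta$. Its neighborhood consists of itself and the sources $(v,x^r)$.

In the directed version, the neighborhood of a source is the source alone. In the symmetric version, it also contains every target that lists the source. The argument covers both versions and every interaction order at least $\beta$. For vectors indexed by targets, inner products and norms use the uniform average.

Define $\varphi:\{\pm1\}^\beta\to\mathbb R$ by $\varphi(\pm\mathbf 1)=\pm2^\beta$ and $\varphi=0$ elsewhere. Let $\mathcal H^m$ consist of the arrays $b=(b_{v,k})$ whose $m$ columns all belong to $\mathcal H$. For such $b$, define
$$(\Gamma b)_i=\sum_kb_{v,k}\,\varphi(x^1_k,\dots,x^\beta_k).$$
The variables $\varphi(x^1_k,\dots,x^\beta_k)$ are independent and centered, so $\|\Gamma b\|^2=2^{\beta+1}\|b\|^2$.

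The target part of any $w\in\mathbb R^R$ is uniquely $\Gamma b+w^\perp$, with $b\in\mathcal H^m$ and $w^\perp\perp\Gamma\mathcal H^m$. Define $\Sigma$ by
$$w^\top\Sigma w=\|b\|^2+K^2\|w^\perp\|^2+\frac1{mR^2}\sum_{j\text{ source}}w_j^2. \tag{10}$$
This matrix is rational and positive definite. For fixed $n$, $m$ and $\beta$, it is computable in polynomial time. The first two terms of (10) sum to between $2^{-\beta-1}\mathbb E_iw_i^2$ and $K^2\,\mathbb E_iw_i^2$, where $i$ ranges over targets.

**Step 2: flat subspaces force a large cost.** Write $q(p)=\sum_lq_lp^l$. For each target, define $f_i\in\mathcal F_i$ by
$$f_i(a)=\sum_lq_l\prod_{r=1}^la_{(v,x^r)} .$$
Then $f_i(\mathbf 1)-f_i(\mathbf 0)=\Delta$.

Fix an assignment $a$, and put $p_v=\mathbb E_xa_{(v,x)}$ and $\alpha_{v,k}=\mathbb E_x[x_ka_{(v,x)}]$. Given $v$ and $x^1_k=\dots=x^\beta_k=\pm1$, the variables $a_{(v,x^r)}$ are independent with mean $p_v\pm\alpha_{v,k}$. Therefore
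$$\langle\Gamma b,f(a)\rangle=\mathbb E_v\sum_kb_{v,k}\big[q(p_v+\alpha_{v,k})-q(p_v-\alpha_{v,k})\big].$$
The bracket differs from $2q'(p_v)\alpha_{v,k}$ by at most $C\alpha_{v,k}^2$, and $\sum_k\alpha_{v,k}^2\le1$ by Bessel's inequality.

For any event $E$ of probability $p$, we have $|\mathbb E[Z\,\mathbb I_E]|\le\mathcal I(p)$, since tail events are extremal. Fact 2 thus gives
$$\Big|\sum_kb_{v,k}\alpha_{v,k}\Big|=\big|\mathbb E_x[\langle b_v,x\rangle a_{(v,x)}]\big|\le\mathcal I(p_v)\|b_v\|_2+\|b_v\|_\infty .$$
Using $|q'|\mathcal I\le1$, we obtain
$$\langle\Gamma b,f(a)\rangle\le2\|b\|+C\,\mathbb E_v\|b_v\|_\infty .$$

If $\mathcal H$ is $\delta$-flat, summing over columns gives $\mathbb E_v\|b_v\|_\infty\le\delta\sqrt m\|b\|$. Also $\langle w^\perp,f(a)\rangle\le C\|w^\perp\|$. Choose the parameters so that $C/K+C\delta\sqrt m\le\varepsilon$. Then (10) yields
$$\langle w,f(a)\rangle\le(2+\varepsilon)\sqrt{w^\top\Sigma w}\qquad\text{for all }a\text{ and }w. \tag{11}$$
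A valid strategy has $\mathbb E\langle w,f(A)\rangle=\Delta$. By (9), (11) and Jensen's inequality,
$$V_\beta^*>\kappa(1+\varepsilon)^2. \tag{12}$$

**Step 3: peaked subspaces allow a small cost.** Suppose $\mathcal H$ contains an element whose $v$th component is the basis vector with index $l(v)$. Let $b^c\in\mathcal H^m$ have this element in column $c$ and zeros elsewhere.

Draw $c$ uniformly from $[m]$. Treat the source $(v,x)$ exactly when $x_{(l(v),c)}=1$, and give each target the treatment of its first source. Set $w=\Gamma b^c$ on targets and $w=0$ on sources. This strategy has cost $1$.

The weight of a target vanishes unless its whole neighborhood receives one treatment. For every function $f$ of that neighborhood, it follows that
$$\mathbb E[w_if(A)]=\pi_i^+f(\mathbf 1)-\pi_i^-f(\mathbf 0),\qquad \pi_i^\pm=\frac{2^\beta}m\,\#\{c:x^r_{(l(v),c)}=\pm1\text{ for all }r\}.$$
For a uniformly random target, each count is Binomial$(m,2^{-\beta})$. Hence $\mathbb E_i(1-\pi_i^\pm)^2\le2^\beta/m$. For sources, set $\pi_i^\pm=0$.

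A second strategy repairs the discrepancy. With equal probabilities, it takes $A=\mathbf 1$ and $w_i=2(1-\pi_i^+)$, or $A=\mathbf 0$ and $w_i=-2(1-\pi_i^-)$. Its cost is at most $(2^{\beta+2}K^2+4)/m$. Combining the two by Lemma 2(ii) gives a valid strategy. For large $m$,
$$V_\beta^*\le(1+\varepsilon)^2. \tag{13}$$

**Step 4: proof of (iii).** Fact 1, (12) and (13) give NP-hardness.

Now suppose a sampler as in (iii) exists. Draw one sample and test whether
$$W=\langle w,f(A)\rangle-(2+\varepsilon)\sqrt{w^\top\Sigma w}$$
is positive. In the flat case, (11) shows that it never is. In the peaked case,
$$\mathbb EW\ge\Delta-(2+\varepsilon)(1+\varepsilon)\sqrt\kappa>0,\qquad \mathbb EW^2\le C\,\mathbb E[w^\top\Sigma w]\le4C\kappa .$$
So $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$ is bounded below by a positive constant. Repeating the test gives NP = RP.

**Step 5: proof of (ii).** Let $\mathcal V$ be a single point and $\mathcal H=\operatorname{span}(\mathbf 1)\subset\mathbb R^n$. This subspace is $n^{-1/2}$-flat, so (12) holds for large $n$. It remains to show that $S\le(1+\varepsilon)^2$ for large $m$, uniformly in $n$.

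Let $b^c$ have entries $n^{-1/2}$ in column $c$ and zeros elsewhere. Define vectors in $\mathbb R^m$ by
$$\tilde u_i=m^{-1/2}\big((\Gamma b^c)_i\big)_c\ \text{ for targets},\qquad\tilde z_{(v,x)}=m^{-1/2}\big(\langle b^c,x\rangle\big)_c\ \text{ for sources}.$$
Sources have $\tilde u=0$, and each target copies the vector $\tilde z$ of its first source. By (10), the objective of $\tilde u$ equals $1$.

Take a uniformly random target $i$ and its $r$th source $j$. Both $\langle\tilde u_i,\tilde z_j\rangle$ and $\|\tilde z_j\|^2$ are averages of $m$ i.i.d. variables, with means $2$ and $1$ respectively. The variances of these variables are at most $C$, because normalized sums of bounded, centered i.i.d. variables have bounded fourth moments. Put $\bar z_j=\tilde z_j/\max(1,\|\tilde z_j\|)$. Then
$$|\langle\tilde u_i,\bar z_j\rangle-2|\le|\langle\tilde u_i,\tilde z_j\rangle-2|+2\big|\|\tilde z_j\|^2-1\big|,$$
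so the left side has mean square at most $C/m$.

We now make the constraints exact. Let $\eta=m^{-1/4}$, and add one orthonormal direction $\mathbf e_j$ for each region. Set $t_{ij}=2-\sqrt{1-\eta^2}\langle\tilde u_i,\bar z_j\rangle$ and
$$z_j=\sqrt{1-\eta^2}\,\bar z_j+\eta\,\mathbf e_j,\qquad u_i=\tilde u_i+\eta^{-1}\sum_{j\in\mathcal N_i}t_{ij}\mathbf e_j .$$
These vectors are feasible for (5). Over targets, $\mathbb E_i\sum_{j\in\mathcal N_i}t_{ij}^2\le C(\eta^4+1/m)$. For sources, $t_{ij}=2$. Applying the upper bound on (10) to each new coordinate gives
$$S\le1+(CK^2+4)/\sqrt m,$$
which is at most $(1+\varepsilon)^2$ for large $m$. ∎

### A.7 Proof of Proposition 3

Every $i'\in\mathcal N_i$ has $m_{ii'}\ge1$, and $|\mathcal N_i|\ge(r+1)^2\ge d/4$. All terms of (4) are nonnegative, so (4) is at least $4\rho\sum_i|\mathcal N_i|\ge\rho dR$.

For the upper bound, cut the grid into eight vertical strips of equal width. Each neighborhood meets only its own strip and adjacent ones. Take orthonormal vectors $\mathbf e_1,\mathbf e_2$, and assign:

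- $z=\mathbf e_1,\ \mathbf e_2,\ -\mathbf e_1,\ -\mathbf e_2$ on the strips $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$, respectively;
- $u/2=\mathbf e_1+\mathbf e_2,\ \mathbf e_2-\mathbf e_1,\ -\mathbf e_1-\mathbf e_2,\ \mathbf e_1-\mathbf e_2$ on the strips $\{2,3\},\{4,5\},\{6,7\},\{8,1\}$, respectively.

This point is feasible for (5), with $\sum_iu_i=0$ and $\|u_i\|^2=8$. Its objective is $8(1-\rho)R$, and Theorem 1 applies. ∎

### A.8 Proof of Proposition 4

Tile $\mathbb Z^2$ by $\ell\times\ell$ squares with a uniformly random offset. The *core* of a square consists of the regions whose $\ell_\infty$ ball of radius $r$ lies inside the square.

For each square, find the cheapest strategy that satisfies (1) on the core and has zero weights elsewhere. By the proof of Lemma 2(i), this is a convex program whose size depends only on $\ell$. Run these strategies independently. Their weights have mean zero, so their costs add. Call the total $V_1$.

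The restriction of an optimal strategy $(A^*,w^*)$ is feasible in every square. Hence
$$\mathbb E_{\rm offset}V_1\le\sum_{i,i'}P_{ii'}\Sigma_{ii'}\,\mathbb E[w_i^*w_{i'}^*],$$
where $P_{ii'}$ is the probability that $i$ and $i'$ lie in the same core. A union bound gives $1-P_{ii'}\le(8r+\|i-i'\|_1)/\ell$. Bounding row sums, the symmetric matrix with entries $(1-P_{ii'})\Sigma_{ii'}$ has operator norm at most
$$\eta_\ell=\sum_{x\in\mathbb Z^2}\gamma(x)\min\{1,(8r+\|x\|_1)/\ell\}.$$
By dominated convergence, $\eta_\ell\to0$. Since $\lambda_0\mathbb E\|w^*\|^2\le V_\beta^*$, we get $\mathbb E_{\rm offset}V_1\le(1+\eta_\ell/\lambda_0)V^*_\beta$.

For the regions outside the cores, use $A=\mathbf 1$ or $A=\mathbf 0$ with equal probabilities. Give those regions weights $2$ or $-2$, respectively, and give all other regions weight zero. The cost is at most $V_2$, defined as $4\|\gamma\|_1$ times the number of regions outside the cores. Its mean is at most $16r\|\gamma\|_1R/\ell$.

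Validity gives $\mathbb E[w_i^*X_i^*]=2$, so $V^*_\beta\ge4\lambda_0R$. Thus $\mathbb E_{\rm offset}V_2=O(V_\beta^*/\ell)$.

Combine the two strategies by Lemma 2(ii) with $\alpha=\ell^{-1/2}$. The result is valid, and its cost bound $V_1/(1-\alpha)+V_2/\alpha$ has mean at most $(1+o(1))V^*_\beta$ as $\ell\to\infty$. The rate depends only on $r$, $\lambda_0$ and $\gamma$. Fix $\ell$ large enough and take the best of the $\ell^2$ offsets. ∎

## B Discussion and Future Work

Theorem 1 is a worst-case guarantee, and we report no simulations. On an easy instance a good clustering may have lower cost than Algorithm 1. Both (4) and $\overline\kappa_\beta S$ can be evaluated before the experiment, so one can keep whichever is smaller. We account for $I_2$ by enlarging the class of designs, and do not solve the combinatorial problem of finding the best clustering.

Our estimator uses outcomes from partly treated neighborhoods. It is unbiased for every working model that satisfies Assumption 1, but its efficiency requires that model to be accurate at those assignments too.

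The hard instances in Theorem 2 are not lattices, and their covariances are not required to be nonnegative. We do not know the best factor for lattices with long-range correlation, or for symmetric neighborhoods whose size equals the interaction order. The convex programs in Proposition 4 grow exponentially with the area of a tile, so a practical version of that result also remains open.
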